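# Preconditioned ADMM Tracks the Exact Method of Multipliers When One Term Is Strongly Convex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the preconditioned alternating direction method of multipliers (ADMM) for $\min F(u)+G(Au)$ in Hilbert spaces. We assume that $F$ is strongly convex, that a saddle point exists and that the $G$-subproblem is solved exactly. For every constant step size and every feasible preconditioner, we prove that the multipliers remain close, for all time, to those of the exact method of multipliers restarted at the current iterate, and conversely. On each such problem, the two methods therefore have the same polynomial residual rates, taken uniformly over bounded sets of initial values, with the same leading constants. The last iterate has residual $\mathcal O(1/k)$ without any restriction on the step size. Alternation and inexact solves enter the complexity only through an additive term. As a consequence, a tuned constant step size gives an accelerated linear rate if the dual problem has quadratic growth. For isotropic total variation denoising with standard preconditioners, we determine the worst-case normalized primal-dual gap over all images and image sizes. It is of exact order $1/k$ for each fixed step size, and of exact order $(\log k)/k^2$ for the best constant step size.

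**Keywords** Alternating direction method of multipliers · Method of multipliers · Linear preconditioning · Last-iterate convergence rates · Total variation

**Mathematics Subject Classification** 65K10 · 90C25 · 65F08

## 1 Introduction

The alternating direction method of multipliers (ADMM) arose as a cheap substitute for the method of multipliers [1]. The latter minimizes the augmented Lagrangian exactly before each update of the multiplier, and one such minimization can be nearly as hard as the original problem. ADMM performs a single alternating pass instead. The preconditioned ADMM of Bredies and Sun [2] saves more work, as it replaces the linear solve within this pass by a few sweeps of a symmetric iterative method. The iteration still converges for every step size, and the errors need not be monitored.

The convergence theory does not say what these two simplifications cost. The method of multipliers is the proximal point method for the dual functional [3], and its residual decays like $1/k$ [4]. ADMM is a proximal point method for a monotone operator which in general is not a subdifferential [5, 2]. Its residual decays like $1/\sqrt k$ [6], and this exponent cannot be improved for general convex problems [7]. Eckstein and Yao [8] argue, on theoretical and numerical grounds, that ADMM should not be viewed as an approximate method of multipliers.

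The denoising experiments in [2, Section 6.1] suggest that more is true for strongly convex data terms. Exact ADMM, preconditioned ADMM and the Douglas–Rachford variant PDRQ of [9] need 149, 153 and 157 iterations in the most demanding test. All three show a rate of about $1/k$ for the last iterate. In that test, they also need fewer iterations than the accelerated $\mathcal O(1/k^2)$ method of [10]. Convergence rates are named as an open direction in [2, Section 7].

The contribution of this paper is a two-sided comparison between preconditioned ADMM and the method of multipliers (Theorem 3.4). It requires that the preconditioned term is strongly convex, that the other subproblem is solved exactly and that a saddle point exists. The step size $r$ and the preconditioner are arbitrary, and they enter through one number $\kappa\ge1$. Under these assumptions, we obtain the following results.

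- On each individual problem, the two methods have the same polynomial residual rates on bounded sets of initial values, including the leading constant (Corollary 3.5). The multipliers of one method converge strongly from all initial values if and only if those of the other do (Corollary 3.6).
- Starting at distance $R$ from the solutions, the residual is at most $\varepsilon$ after $(1+\eta)R/\varepsilon+\mathcal O(\kappa\log(R/\varepsilon)+\kappa/\eta^3)$ iterations, for any small $\eta>0$ (Theorem 4.1). Here, $R/\varepsilon$ is the sharp count for the exact method.
- If the dual functional has quadratic growth with constant $\gamma$, each halving of the error bound takes $\mathcal O(\kappa+1/(r\gamma))$ iterations (Theorem 4.3). For preconditioners of size $\mathcal O(r\|A\|^2)$ and tuned $r$, this is the square root of the condition number.
- For isotropic total variation denoising with the preconditioners of Section 5, the worst-case normalized gap is of order $1/(rk)$ as $k\to\infty$. It is of order $(\log k)/k^2$ if the constant $r$ is chosen optimally for $k$ iterations. Both orders are sharp (Theorem 5.1).

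The closest earlier work is that of Davis and Yin [11] on Douglas–Rachford splitting with one smooth term, which is the dual form of our setting without preconditioning. They obtain the order $1/k$ for the best objective value at every step size. For the last iterate and the residual, they obtain it at step sizes below about $1.25/L$, where $L$ is the smoothness constant. Liu and Hu [12, Theorem 1] find the sharp last-iterate objective bound for step sizes up to $15/(7L)$. Liu, Xu and Yin [13] treat inexact subproblems under strong convexity by descent of an augmented Lagrangian, also with a step-size restriction. For comparison, the denoising experiments in [2] use step sizes of about $24/L$ and $72/L$.

Faster rates are otherwise obtained by changing the iteration. Anchoring gives the residual rate $1/k$ for general convex problems [14], whereas averaging does not [15]. Variable step sizes give $\mathcal O(1/k^2)$ under strong convexity [10, 16], and restarts exploit quadratic growth [17, 18]. For constant steps, the square root of the condition number is known when the smooth dual term is itself strongly convex [19]. To our knowledge, the comparison for all time, the equality of the leading constants and the additive bounds above are new. The monotonicity estimates we start from are of the type used in [6]. The guiding analogy is the diffusion phenomenon, by which damped waves approach solutions of the heat equation; see [20].

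The paper is organized as follows. Section 2 writes preconditioned ADMM as a perturbed method of multipliers. Section 3 contains the comparison theorem. In Section 4, we derive the convergence rates and carry them over to PDRQ. Section 5 treats total variation denoising, and Section 6 concludes.

## 2 Preconditioned ADMM as a Perturbed Method of Multipliers

Let $X,Y$ be real Hilbert spaces and $A:X\to Y$ be linear and continuous. Let $F$ and $G$ be proper, convex and lower semi-continuous. We consider

$$\min_{u\in X,\ p\in Y}\ F(u)+G(p)\qquad\text{subject to } Au=p. \tag{2.1}$$

We write $x=(u,p)$ and $z=(u,p,\lambda)$. The Lagrangian and the dual functional are

$$\mathcal L(x,\lambda)=F(u)+G(p)+\langle\lambda,Au-p\rangle,\qquad \varphi(\lambda)=-\inf_x\mathcal L(x,\lambda).$$

Fix $r>0$ and a bounded self-adjoint operator $N$ with $W:=N-rA^*A\ge0$. The preconditioned ADMM of [2], with exact second step, is

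$$\begin{cases}u^{k+1}=(N+\partial F)^{-1}[A^*(rp^k-\lambda^k)+Wu^k],\\ p^{k+1}=(rI+\partial G)^{-1}[\lambda^k+rAu^{k+1}],\\ \lambda^{k+1}=\lambda^k+r(Au^{k+1}-p^{k+1}).\end{cases} \tag{PADMM}$$

The choice $N=rA^*A$ gives ADMM, and multiples of the identity give the primal-dual method of [10]. For quadratic $F(u)=\frac12\langle Su,u\rangle-\langle f_0,u\rangle$, the first line is one step of a linear solver for $T=S+rA^*A$ with preconditioner $M=N+S$. The condition $W\ge0$ is then the feasibility condition $M\ge T$.

The method of multipliers, whose iterates carry a hat, is

$$\begin{cases}\hat x^{k+1}=\operatorname*{arg\,min}_x\ \mathcal L(x,\hat\lambda^k)+\frac r2\|Au-p\|^2,\\ \hat\lambda^{k+1}=\hat\lambda^k+r(A\hat u^{k+1}-\hat p^{k+1}).\end{cases} \tag{MM}$$

**Standing assumptions.** The functional $F$ is strongly convex with modulus $\mu>0$, and $\mathcal L$ has a saddle point.

Both iterations are then well-defined. The saddle points are $z^*=(u^*,Au^*,\lambda^*)$, where $u^*$ is the primal solution and $\lambda^*\in\Lambda^*:=\operatorname{arg\,min}\varphi$. We set $\varphi^*=\min\varphi$ and $\|u\|_N^2=\langle Nu,u\rangle$. We also fix a number

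$$\kappa\ge1\quad\text{such that}\quad F-\tfrac1{2\kappa}\|\cdot\|_N^2\ \text{ is convex.} \tag{2.2}$$

One may always take $\kappa=\max\{1,\|N\|/\mu\}$.

Single bars denote the weighted seminorms

$$|x|^2=\|u\|_W^2+r\|p\|^2,\qquad|\lambda|^2=\tfrac1r\|\lambda\|^2,\qquad|z|^2=|x|^2+|\lambda|^2 .$$

Since $|(v,Av)|=\|v\|_N$, the operator $Kx:=Wu+rA^*p$ satisfies

$$|\langle Kx,v\rangle|\le|x|\,\|v\|_N\qquad\text{for all } v\in X. \tag{2.3}$$

For any sequence, let $\Delta v^k=v^k-v^{k-1}$. For $k\ge1$, the optimality conditions of both methods take the form

$$-A^*\lambda^k-Ky\in\partial F(u^k),\qquad\lambda^k\in\partial G(p^k),\qquad\Delta\lambda^k=r(Au^k-p^k). \tag{2.4}$$

We call $y$ the *lag*. It equals $\Delta x^k$ for (PADMM) and $0$ for (MM). The *residuals* of the two methods are

$$a_k=|\Delta z^k|,\qquad b_k=|\Delta\hat\lambda^k| .$$

They bound the violation of the optimality conditions for (2.1). For instance, (2.3) and (2.4) give $\|Au^k-p^k\|\le a_k/\sqrt r$ and $\operatorname{dist}(-A^*\lambda^k,\partial F(u^k))\le\|N\|^{1/2}a_k$.

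The following lemma compares two steps with different lags.

**Lemma 2.1.** *Let two sequences $z$ and $\tilde z$ satisfy (2.4) at the index $k$, with lags $y$ and $\tilde y$. Put $\delta z=z-\tilde z$. Then*

$$|\delta\lambda^k|^2+|\Delta\delta\lambda^k|^2+\tfrac2\kappa\|\delta u^k\|_N^2\le|\delta\lambda^{k-1}|^2-2\langle K(y-\tilde y),\delta u^k\rangle \tag{2.5}$$

*and*

$$\begin{aligned}|\delta z^k|^2+\|\Delta\delta u^k\|_W^2&+|\Delta\delta\lambda^k+r\Delta\delta p^k|^2+\tfrac2\kappa\|\delta u^k\|_N^2\\&\le|\delta z^{k-1}|^2-2\langle K(y-\tilde y-\Delta\delta x^k),\delta u^k\rangle .\end{aligned} \tag{2.6}$$

*Proof.* By (2.2) and (2.4),

$$\tfrac1\kappa\|\delta u^k\|_N^2\le-\langle\delta\lambda^k,A\delta u^k\rangle-\langle K(y-\tilde y),\delta u^k\rangle .$$

We have $A\delta u^k=\delta p^k+\frac1r\Delta\delta\lambda^k$, and $\langle\delta\lambda^k,\delta p^k\rangle\ge0$ by monotonicity of $\partial G$. Hence

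$$2\langle\delta\lambda^k,A\delta u^k\rangle\ge|\delta\lambda^k|^2-|\delta\lambda^{k-1}|^2+|\Delta\delta\lambda^k|^2,$$

which proves (2.5). The same formula for $A\delta u^k$ yields

$$|\delta x^k|^2-|\delta x^{k-1}|^2+|\Delta\delta x^k|^2+2\langle\Delta\delta p^k,\Delta\delta\lambda^k\rangle=2\langle K\Delta\delta x^k,\delta u^k\rangle .$$

Adding this identity to (2.5) gives (2.6). □

## 3 Comparison of the Two Methods

We prepare the comparison in three lemmas. Throughout, we use

$$R=\inf_{z^*}|z^0-z^*|,\qquad d(\lambda)=\inf_{\lambda^*\in\Lambda^*}|\lambda-\lambda^*|,\qquad\sigma_k=\sum_{i>k}a_i^2,\qquad\hat\sigma_k=\sum_{i>k}b_i^2 .$$

The first lemma shows that the current residual controls all future lags together.

**Lemma 3.1.** *For (PADMM), the sequence $\{a_k\}$ is non-increasing, $\sigma_1\le R^2$ and $|z^k-z^*|$ is non-increasing for each saddle point $z^*$. In particular, $d(\lambda^k)\le R$. For $k\ge1$,*

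$$\sum_{i>k}\|\Delta u^i\|_N^2\le\frac\kappa2a_k^2,\qquad\sum_{i>k}|\Delta x^i|^2\le2\kappa a_k^2. \tag{3.1}$$

*Proof.* Apply (2.6) with the constant sequence $\tilde z=z^*$ and $\tilde y=0$. The last term vanishes, so

$$|z^k-z^*|^2+\|\Delta u^k\|_W^2+|\Delta\lambda^k+r\Delta p^k|^2\le|z^{k-1}-z^*|^2 .$$

For $k\ge2$, we have $\langle\Delta\lambda^k,\Delta p^k\rangle\ge0$. The second and third terms then add up to at least $a_k^2$, and summation gives $\sigma_1\le R^2$.

Next, apply (2.6) at the index $i+1\ge2$ to the sequence $z$ and its shift by one step. The last term vanishes again. By (2.4), we have $\Delta\delta\lambda^{i+1}+r\Delta\delta p^{i+1}=r(A\Delta u^{i+1}-\Delta p^i)$. Therefore

$$r\|A\Delta u^{i+1}-\Delta p^i\|^2+\tfrac2\kappa\|\Delta u^{i+1}\|_N^2\le a_i^2-a_{i+1}^2 .$$

This proves the monotonicity of $\{a_k\}$ and the first bound in (3.1). By the triangle and Cauchy–Schwarz inequalities, it also implies

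$$r\|\Delta p^i\|^2\le\big(\sqrt r\|A\Delta u^{i+1}-\Delta p^i\|+\|\Delta u^{i+1}\|_N\big)^2\le(1+\tfrac\kappa2)(a_i^2-a_{i+1}^2).$$

As $W\le N$, we conclude that $\sum_{i>k}|\Delta x^i|^2\le(1+\kappa)a_k^2\le2\kappa a_k^2$. □

The next lemma recovers the gradient structure of the dual problem. Up to an error of order $\kappa a_k^2$, the dual suboptimality equals the sum of the future squared residuals.

**Lemma 3.2.** *For (PADMM), $k\ge1$ and $\nu\in Y$, we have*

$$0\le\varphi(\lambda^k)+\mathcal L(z^k)\le\tfrac\kappa2a_k^2, \tag{3.2}$$

$$\varphi(\lambda^k)-\varphi(\nu)\le a_k|\lambda^k-\nu|+\tfrac\kappa2a_k^2, \tag{3.3}$$

$$-\tfrac72\kappa a_k^2\le\varphi(\lambda^k)-\varphi^*-\sigma_k\le2\kappa a_k^2. \tag{3.4}$$

*Proof.* Put $\ell_k=\mathcal L(z^k)$. The subgradient inequalities for (2.4), together with (2.2) and (2.3), give for all $x=(u,p)$

$$\mathcal L(x,\lambda^k)\ge\ell_k-|\Delta x^k|\,\|u-u^k\|_N+\tfrac1{2\kappa}\|u-u^k\|_N^2. \tag{3.5}$$

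The right-hand side is at least $\ell_k-\frac\kappa2|\Delta x^k|^2$, and (3.2) follows. Moreover,

$$-\varphi(\nu)\le\mathcal L(x^k,\nu)=\ell_k+\tfrac1r\langle\nu-\lambda^k,\Delta\lambda^k\rangle,$$

which together with (3.2) proves (3.3). Since $a_k\to0$ and $d(\lambda^k)\le R$, these two estimates show that $\ell_k\to-\varphi^*$.

Now use (3.5) at the index $i\ge1$ with $x=x^{i+1}$, and at the index $i+1$ with $x=x^i$. By the last relation in (2.4), we obtain

$$|\Delta\lambda^{i+1}|^2-|\Delta x^i|\,\|\Delta u^{i+1}\|_N\le\ell_{i+1}-\ell_i\le a_ia_{i+1}+|\Delta x^{i+1}|\,\|\Delta u^{i+1}\|_N .$$

We sum over $i\ge k$ and apply (3.1) and the Cauchy–Schwarz inequality. On the left, we use $\sum_{i>k}|\Delta\lambda^i|^2\ge\sigma_k-2\kappa a_k^2$ and $\sum_{i\ge k}|\Delta x^i|^2\le3\kappa a_k^2$. On the right, we use $\sum_{i\ge k}a_ia_{i+1}\le\sigma_k+\frac12a_k^2$. The result is

$$\sigma_k-\big(2+\sqrt{3/2}\big)\kappa a_k^2\le-\varphi^*-\ell_k\le\sigma_k+\tfrac32\kappa a_k^2 .$$

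Adding (3.2) gives (3.4). □

We need the corresponding facts for the exact method. The bound on $b_k$ below is due to Güler [4], and we include its short proof.

**Lemma 3.3.** *For (MM), the sequences $\{b_k\}$ and $\{|\hat\lambda^k-\lambda^*|\}$, $\lambda^*\in\Lambda^*$, are non-increasing. For $k\ge1$ and $\nu\in Y$,*

$$b_k\le\frac{d(\hat\lambda^0)}k,\qquad\sum_{i>k}|\Delta\hat x^i|^2\le2\kappa b_k^2, \tag{3.6}$$

$$\varphi(\hat\lambda^k)-\varphi(\nu)\le b_k|\hat\lambda^k-\nu|,\qquad0\le\varphi(\hat\lambda^k)-\varphi^*-\hat\sigma_k\le b_k^2. \tag{3.7}$$

*Proof.* Let $i\ge1$ and $w=\Delta\hat\lambda^{i+1}-\Delta\hat\lambda^i$. Inequality (2.5) for $\hat z$ and its shift reads

$$|w|^2+\tfrac2\kappa\|\Delta\hat u^{i+1}\|_N^2\le b_i^2-b_{i+1}^2 .$$

So $\{b_k\}$ is non-increasing. As $\Delta\hat x^{i+1}=(\Delta\hat u^{i+1},A\Delta\hat u^{i+1})-(0,w/r)$, we also get $|\Delta\hat x^{i+1}|^2\le(1+\frac\kappa2)(b_i^2-b_{i+1}^2)$. This proves the second bound in (3.6).

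Since $\hat x^i$ minimizes $\mathcal L(\cdot,\hat\lambda^i)$, we have $-\Delta\hat\lambda^i/r\in\partial\varphi(\hat\lambda^i)$. This gives the first bound in (3.7) as well as

$$b_{i+1}^2\le\varphi(\hat\lambda^i)-\varphi(\hat\lambda^{i+1})\le b_i^2. \tag{3.8}$$

For $1\le i\le k$, it follows that

$$|\hat\lambda^{i-1}-\lambda^*|^2-|\hat\lambda^i-\lambda^*|^2\ge b_i^2+2(\varphi(\hat\lambda^i)-\varphi^*)\ge(1+2(k-i))b_k^2 .$$

Summing over $i$ yields $k^2b_k^2\le d(\hat\lambda^0)^2$. Consequently $\varphi(\hat\lambda^k)\to\varphi^*$, and summing (3.8) over $i\ge k$ completes the proof. □

We can now state the main result. Its constants depend neither on $G$ nor on the number $j$ of steps over which the methods are compared.

**Theorem 3.4.** *Let $F$ be strongly convex and let a saddle point exist. Let $r>0$ and $N\ge rA^*A$ be arbitrary, let $\kappa$ satisfy (2.2), and fix $k\ge1$.*

*(i) Given a (PADMM) sequence, start (MM) at $\hat\lambda^0=\lambda^k$. Then, for all $j,m\ge1$,*

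$$|\lambda^{k+j}-\hat\lambda^j|\le\kappa a_k,\qquad a_{k+j+m}^2\le b_j^2+\frac{10\kappa}m\,a_k^2 .$$

*(ii) Given an (MM) sequence, start (PADMM) at $z^0=\hat z^k$. Then, for all $j,m\ge1$,*

$$|\hat z^{k+j}-z^j|\le\kappa b_k,\qquad b_{k+j+m}^2\le a_j^2+\frac{10\kappa}m\,b_k^2 .$$

*Proof.* We begin with the distances. For (i), apply (2.5) to $z^{k+j}$ and $\hat z^j$. By (2.3) and the inequality $2st-\frac2\kappa t^2\le\frac\kappa2s^2$,

$$|\lambda^{k+j}-\hat\lambda^j|^2\le|\lambda^{k+j-1}-\hat\lambda^{j-1}|^2+\tfrac\kappa2|\Delta x^{k+j}|^2 .$$

Summation and (3.1) give the bound $\kappa^2a_k^2$. For (ii), apply (2.6) to $z^j$ and $\hat z^{k+j}$. Here, $y-\tilde y-\Delta\delta x^j=\Delta\hat x^{k+j}$, so

$$|z^j-\hat z^{k+j}|^2\le|z^{j-1}-\hat z^{k+j-1}|^2+\tfrac\kappa2|\Delta\hat x^{k+j}|^2 .$$

Summation and (3.6) give the bound $\kappa^2b_k^2$.

We prove the two residual estimates together. For the rest of the proof, let $\lambda^i,a_i,\sigma_i$ refer to the given sequence, whichever method produced it. Let $\lambda'^i,a_i',\sigma_i'$ refer to the restarted one. If $a_j'\ge a_k$, the claim follows from monotonicity of the residuals. Otherwise, every residual that occurs below is at most $a_k$. Then (3.3), (3.7) and the distance bound give

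$$|\varphi(\lambda^{k+i})-\varphi(\lambda'^i)|\le\tfrac32\kappa a_k^2\qquad\text{for } i\in\{j,j+m\}.$$

Over these $m$ steps, the decrease of $\varphi$ differs from the decrease of $\sigma$ by at most $\frac{11}2\kappa a_k^2$ for (PADMM), by (3.4). For (MM), it differs by at most $a_k^2$, by (3.7). Therefore

$$m\,a_{k+j+m}^2\le\sigma_{k+j}-\sigma_{k+j+m}\le\sigma_j'-\sigma_{j+m}'+\big(3+\tfrac{11}2+1\big)\kappa a_k^2\le m\,a_j'^2+10\kappa a_k^2 .\qquad\square$$

To compare rates on a fixed problem, define for $s>0$

$$C_s(\mathrm{PADMM})=\sup_{\mathcal B}\ \limsup_{k\to\infty}\ k^s\sup_{z^0\in\mathcal B}a_k\ \in[0,\infty],$$

where $\mathcal B$ ranges over the bounded sets of initial values. Define $C_s(\mathrm{MM})$ in the same way, with $\hat\lambda^0$ and $b_k$.

**Corollary 3.5.** *In the situation of Theorem 3.4, $C_s(\mathrm{PADMM})=C_s(\mathrm{MM})$ for every $s>0$. In particular, this constant is the same for exact ADMM and for all feasible preconditioners.*

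*Proof.* Take either method and a bounded set of initial values. Let $\bar a_k$ be the supremum of its $k$-th residuals, which is finite for $k\ge2$. The restart values in Theorem 3.4, for all $k$ together, form a bounded set. For the multipliers, this follows from Lemmas 3.1 and 3.3. For $\hat x^k$, note that $\hat u^k=\nabla F^*(-A^*\hat\lambda^k)$ with $\nabla F^*$ Lipschitz, and that $\hat p^k=A\hat u^k-\Delta\hat\lambda^k/r$.

Let $\bar a_j'$ be the supremum of the $j$-th residuals of the other method over this set. Then

$$\bar a_{k+j+m}^2\le\bar a_j'^2+10\kappa\bar a_k^2/m .$$

Suppose that the constant $c$ of the other method is finite. Fix $\theta\in(0,\frac12)$ and put $t_n=n^{2s}\bar a_n^2$. For large $n$, choose $k=m=\lceil\theta n\rceil$ and $j=n-2k$. This gives

$$t_n\le(1-2\theta)^{-2s}c^2+o(1)+\frac{10\kappa\,\theta^{-2s}}k\,t_k .$$

Since $k<n$ and the coefficient of $t_k$ tends to zero, $\{t_n\}$ is bounded by induction. Hence $\limsup t_n\le(1-2\theta)^{-2s}c^2$. Let $\theta\to0$ and exchange the roles of the two methods. □

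**Corollary 3.6.** *In the situation of Theorem 3.4, the multipliers of (PADMM) converge strongly for all initial values if and only if those of (MM) do.*

*Proof.* If all (MM) sequences converge strongly, Theorem 3.4(i) gives $\limsup_{i,j\to\infty}|\lambda^i-\lambda^j|\le2\kappa a_k$ for every $k$. As $a_k\to0$, the sequence $\{\lambda^k\}$ is Cauchy. The converse follows in the same way from (ii). □

**Remark 3.7.** Strong convexity cannot be omitted. Let $X=Y=\mathbf R$, $F=0$, $A=1$, $N=r$ and $G(p)=p^4/4$. Then (MM) has $b_k=0$ for $k\ge2$. ADMM satisfies $p^{k+1}+(p^{k+1})^3/r=p^k$, so its residual is of order $k^{-3/2}$ whenever $p^0\ne0$.

## 4 Convergence Rates and the Relation to PDRQ

### 4.1 Rates for the Last Iterate

The standing assumptions remain in force. Combining (3.3) and (3.4), we find

$$\sigma_k\le d(\lambda^k)\,a_k+4\kappa a_k^2\qquad\text{for } k\ge1. \tag{4.1}$$

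Here, $\kappa$ multiplies only the higher-order term. This is why it enters the following bounds additively.

**Theorem 4.1.** *Let $D\ge\sup_{k\ge1}d(\lambda^k)$; the choice $D=R$ is always possible. For every $r>0$ and $N\ge rA^*A$, the following holds.*

*(i) For $k\ge2$,*

$$a_k\le\max\Big\{\frac{16D}k,\ \frac{4R}{\sqrt k}\,e^{-k/(100\kappa)}\Big\}.$$

*(ii) If $0<\varepsilon\le R$ and $0<\eta\le\frac12$, then $a_k\le\varepsilon$ as soon as*

$$k\ge(1+5\eta)\frac D\varepsilon+17\kappa\log_2\frac R\varepsilon+\frac{13\kappa}{\eta^3}.$$

*Proof.* Suppose that $a_k\le t$ with $t>0$, and let $m=\lceil4D/t+16\kappa\rceil$. By (4.1),

$$m\,a_{k+m}^2\le Dt+4\kappa t^2\le mt^2/4 .$$

Thus the bound $t$ is halved within $4D/t+17\kappa$ steps. Repeating this $n$ times shows, for $t>0$, that

$$a_k\le2^nt\quad\Longrightarrow\quad a_{k+m}\le t\ \text{ for some integer } 0\le m\le4D/t+17\kappa n. \tag{4.2}$$

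(i) By Lemma 3.1, $a_k^2\le R^2/(k-1)$, which settles $k=2$. For $k\ge3$, put $k_0=\lceil k/2\rceil$. Then $k_0-1\ge k/4$ and $a_{k_0}\le2R/\sqrt k$. We may assume that $a_{k_0}>0$. Apply (4.2) at $k_0$ with

$$n=\lfloor k/(68\kappa)\rfloor,\qquad t=\max\{16D/k,\ 2^{-n}a_{k_0}\}.$$

Then $m\le\lfloor k/2\rfloor$, so $a_k\le t$. It remains to note that $2^{-n}\le2e^{-k/(100\kappa)}$.

(ii) Since $a_2\le R$, we can apply (4.2) at the index $2$ with $t=\varepsilon/\eta$ and $n=\lceil\log_2(R/\varepsilon)\rceil$. This gives $k_1\le2+4\eta D/\varepsilon+17\kappa n$ with $a_{k_1}\le\varepsilon/\eta$. Now use Theorem 3.4(i) at $k_1$ with $j=\lfloor(1+\eta)D/\varepsilon\rfloor+1$ and $m=\lceil10\kappa/\eta^3\rceil$. By (3.6), we have $b_j\le D/j$. Hence

$$a_{k_1+j+m}^2\le\frac{\varepsilon^2}{(1+\eta)^2}+\eta\varepsilon^2\le\varepsilon^2 .$$

The stated count bounds $k_1+j+m$, because $17\kappa+4\le3\kappa/\eta^3$. □

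**Remark 4.2.** The leading term $R/\varepsilon$ cannot be reduced by a constant factor. Take $X=Y=\mathbf R$, $F(u)=u^2/2$, $A=N=0$, $r=\kappa=1$, and let $G$ be the indicator functional of $[-1,1]$. From $z^0=(0,1,n)$, we get $a_k=1$ for $k\le n$, while $R=\sqrt{n^2+1}$.

Linear rates have the same additive structure.

**Theorem 4.3.** *Suppose that $\varphi(\lambda)-\varphi^*\ge\frac\gamma2\operatorname{dist}(\lambda,\Lambda^*)^2$, with $\gamma>0$, on a set containing all $\lambda^k$, $k\ge1$. Then, for $k\ge2$,*

$$a_k^2\le R^2\Big(1+\frac1Q\Big)^{-(k-2)}\quad\text{and}\quad d(\lambda^k)\le Qa_k,\qquad\text{where } Q=\frac2{r\gamma}+5\kappa .$$

*Proof.* By (3.3), we have $\frac{r\gamma}2d(\lambda^k)^2\le a_kd(\lambda^k)+\frac\kappa2a_k^2$. Solving this quadratic inequality gives $d(\lambda^k)\le(\frac2{r\gamma}+\frac\kappa2)a_k$. Now (4.1) yields $\sigma_k\le Qa_k^2=Q(\sigma_{k-1}-\sigma_k)$ for $k\ge2$. The claim follows from $\sigma_1\le R^2$ and $a_k^2\le\sigma_{k-1}$. □

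Suppose that $\|N\|\le cr\|A\|^2$ with $c\ge1$, and let $\chi=\|A\|^2/(\mu\gamma)$ be the dual condition number. The constant step size $r=\sqrt{\mu/\gamma}/\|A\|$ then gives $Q=\mathcal O(1+c\sqrt\chi)$. This is the order of restarted accelerated gradient methods [17]. It is reached here without restarts or averaging, and the multiplier need not be unique.

Next, we bound the primal-dual gap $\mathfrak G(u,\lambda)=F(u)+G(Au)+\varphi(\lambda)$, which serves as the stopping criterion in [2].

**Proposition 4.4.** *Let $G$ be Lipschitz continuous on $Y$ with constant $L_G$. Then, for $k\ge\max\{2,\kappa\}$,*

$$\mathfrak G(u^k,\lambda^k)\le\frac{576\,L_G^2}{rk}+9R^2e^{-k/(50\kappa)} .$$

*Proof.* All subgradients of $G$ have norm at most $L_G$, so Theorem 4.1 applies with $D=2L_G/\sqrt r$. By (3.2) and (2.4),

$$\mathfrak G(u^k,\lambda^k)=\varphi(\lambda^k)+\mathcal L(z^k)+G(Au^k)-G(p^k)-\langle\lambda^k,Au^k-p^k\rangle\le\tfrac\kappa2a_k^2+Da_k .$$

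If $a_k\le16D/k$, the right-hand side is at most $144D^2/k$. Otherwise, $a_k\le4\rho/\sqrt k$ with $\rho=Re^{-k/(100\kappa)}$. The right-hand side is then at most $8\rho^2+4D\rho/\sqrt k\le9\rho^2+4D^2/k$. □

### 4.2 The Relation to PDRQ

Let $F(u)=\frac12\langle Su,u\rangle-\langle f_0,u\rangle$. By [2, Section 4.2], PDRQ performs the same $u$-update as (PADMM), followed by

$$\lambda^{k+1}=\lambda^k+r(Au^{k+1}-p^k),\qquad p^{k+1}=(rI+\partial G)^{-1}[\lambda^{k+1}+rAu^{k+1}].$$

Without preconditioning, Yan and Yin [21] showed that the two orders of updates are equivalent for quadratic $F$. This remains true with a preconditioner.

**Proposition 4.5.** *For a PDRQ sequence, put $v^k=2u^k-u^{k-1}$ and $\xi^k=\lambda^k+r(Au^k-p^k)$. Then $\{(v^k,p^k,\xi^k)\}_{k\ge1}$ is a (PADMM) sequence.*

*Proof.* For $k\ge0$, the three updates give $\xi^{k+1}\in\partial G(p^{k+1})$, $\Delta\xi^{k+1}=r(Av^{k+1}-p^{k+1})$ and

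$$N\Delta u^{k+1}+Su^{k+1}-f_0+A^*\xi^k=0 .$$

For $k\ge1$, take twice this equation and subtract the preceding one. We get

$$N\Delta v^{k+1}+Sv^{k+1}-f_0+A^*(2\xi^k-\xi^{k-1})=0. \tag{4.3}$$

Since $2\xi^k-\xi^{k-1}=\xi^k+r(Av^k-p^k)$, this is the first line of (PADMM). The other two lines are the relations for $\xi^{k+1}$ above. □

If $S\ge\mu I$, the results of this paper therefore apply to PDRQ in these variables.

## 5 Application to Total-Variation Denoising

### 5.1 The Problem and the Preconditioners

On a grid of $n_1\times n_2$ pixels, consider the isotropic ROF model [22],

$$\min_u\ \tfrac12\|u-f\|^2+\alpha\sum_{i,j}|(\nabla u)_{ij}|_2. \tag{5.1}$$

Here, $A=\nabla$ is the forward-difference gradient with Neumann boundary conditions, and $|\cdot|_2$ is the Euclidean norm of $\mathbf R^2$. We have $\mu=1$, $\|\nabla\|^2\le8$ and $L_G^2=\alpha^2n_1n_2$. The multiplier $\lambda^{k+1}$ is the pixelwise projection of $\lambda^k+r\nabla u^{k+1}$ onto the disc of radius $\alpha$. Moreover, $u^*=f-\nabla^*\lambda^*$, and the quadratic terms of the primal and dual functionals give

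$$\mathfrak G(u,\lambda)\ge\tfrac12\|u-u^*\|^2+\tfrac12\|\nabla^*(\lambda-\lambda^*)\|^2. \tag{5.2}$$

We admit any rule that assigns to each grid and each $r>0$ a preconditioner $M=I+N$ with

$$r\nabla^*\nabla\le N\le12rI. \tag{5.3}$$

This includes exact ADMM and the Richardson choice $N=8rI$.

It also includes any number of symmetric Gauss–Seidel sweeps, in any ordering. To see this, write $T=I+r\nabla^*\nabla=J-E-E^*$, with $J$ diagonal and $E$ strictly lower triangular. One sweep has $M=T+EJ^{-1}E^*$. The last matrix is symmetric with non-negative entries and row sums at most $4r$, so (5.3) holds. For $n$ sweeps, we have $I-M_n^{-1}T=(I-M^{-1}T)^n$. The operator $I-M^{-1}T$ is self-adjoint in the $T$-inner product with spectrum in $[0,1)$, hence $T\le M_n\le M$.

### 5.2 Sharp Bounds for the Primal-Dual Gap

Fix $\alpha$ and a rule satisfying (5.3), and start (PADMM) at $z^0=(f,\nabla f,0)$. Define the worst-case normalized gap

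$$g(k,r)=\sup_{n_1,n_2}\ \sup_{0\le f\le1}\ \frac{\mathfrak G(u^k,\lambda^k)}{n_1n_2}.$$

**Theorem 5.1.** *Let $\kappa=\max\{1,12r\}$.*

*(i) For all $\alpha,r>0$ and $k\ge\max\{2,\kappa\}$,*

$$g(k,r)\le\alpha^2\Big(\frac{576}{rk}+9\big(96r+\tfrac1r\big)e^{-k/(50\kappa)}\Big).$$

*(ii) Let $0<\alpha\le\frac14$ and $k\ge2$. Then*

$$g(k,r)\ge\frac{\alpha^2}{196(1+rk)}\quad\text{for } r>0,\qquad g(k,r)\ge\frac{\alpha^2}{52}e^{-4k/r}\quad\text{for } r\ge\tfrac32 .$$

*(iii) There are absolute constants $c,C,k_0>0$ such that, for $0<\alpha\le\frac14$ and $k\ge k_0$,*

$$c\,\alpha^2\frac{\log k}{k^2}\le\inf_{r>0}g(k,r)\le C\,\alpha^2\frac{\log k}{k^2}.$$

*Proof.* (i) We have $R^2\le\|\nabla^*\lambda^*\|_N^2+\|\lambda^*\|^2/r\le(96r+1/r)L_G^2$. The claim follows from Proposition 4.4.

(ii) For the chosen initial value, $u^1=f$. Hence $\lambda^1$ is the projection of $r\nabla f$ and $\Delta p^1=-\lambda^1/r$. It follows that $a_1^2=2\|\lambda^1\|^2/r\le2r\|\nabla f\|^2$. As $\{a_k\}$ is non-increasing,

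$$\|\lambda^k\|\le k\sqrt r\,a_1\le\sqrt2\,kr\|\nabla f\|. \tag{5.4}$$

*A slow dual mode.* Let $n_1=n=\lceil\pi\sqrt{3(1+rk)}\rceil\le7\sqrt{1+rk}$, and let $n_2$ be arbitrary. Put

$$\psi_{ij}=(\alpha\sin(\pi i/n),0),\qquad f=\tfrac12+\nabla^*\psi .$$

Then $0\le f\le1$, and $u^*=\frac12$, $\lambda^*=\psi$ is a primal-dual solution. We have $\|\psi\|^2=\alpha^2n_1n_2/2$ and $\nabla\nabla^*\psi=\omega\psi$, where

$$\omega=4\sin^2\frac\pi{2n}\in\Big[\frac4{n^2},\frac{\pi^2}{n^2}\Big].$$

Since $\nabla f=\omega\psi$ and $kr\omega\le\frac13$, the estimate (5.4) gives $\|\lambda^k\|\le\frac12\|\psi\|$. By (5.2) and the Cauchy–Schwarz inequality,

$$\mathfrak G(u^k,\lambda^k)\ge\frac{\langle\nabla^*(\psi-\lambda^k),\nabla^*\psi\rangle^2}{2\|\nabla^*\psi\|^2}=\frac{\omega\langle\psi-\lambda^k,\psi\rangle^2}{2\|\psi\|^2}\ge\frac\omega8\|\psi\|^2 .$$

The normalized gap is therefore at least $\alpha^2/(4n^2)$, which proves the first bound.

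*A slow primal mode.* Let $r\ge\frac32$ and take the image $f=(0,1)$ with two pixels. Only one component of the gradient is non-trivial, so we treat $\nabla u=u_2-u_1$ and $\lambda$ as scalars. The solution is $u^*=(\alpha,1-\alpha)$, $\lambda^*=\alpha$. Put $w^k=u^k-u^*$. Then $w^1=\nabla^*\alpha$, $\|w^1\|=\sqrt2\alpha$ and $\lambda^1=\alpha$.

We claim that $\lambda^k=\alpha$ for all $k\ge1$. As long as this holds, the $u$-update in the form (4.3) gives

$$w^2=(I-2M^{-1})w^1,\qquad w^{k+1}=(I-M^{-1})w^k\quad(k\ge2).$$

Since $M\ge I$, we get $\|w^{k+1}\|\le\sqrt2\alpha$, and thus $\nabla u^{k+1}\ge1-4\alpha\ge0$. Hence $\lambda^{k+1}=\alpha$, and the claim follows by induction.

From $M\ge T$, we obtain $\nabla M^{-1}\nabla^*\le2/(1+2r)$. Therefore $\nabla w^2\ge2\alpha-4\alpha/(1+2r)\ge\alpha$, and

$$\|w^2\|_M^2\ge\|w^2\|^2+r\alpha^2\ge(1+\tfrac r2)\|w^2\|^2 .$$

The operator $I-M^{-1}$ is self-adjoint and positive semi-definite in the $M$-inner product. Its Rayleigh quotient at $w^2$ equals $1-\|w^2\|^2/\|w^2\|_M^2\ge r/(r+2)$. Jensen's inequality for its spectral decomposition yields

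$$\|w^k\|_M^2\ge\Big(\frac r{r+2}\Big)^{2(k-2)}\|w^2\|_M^2\ge r\alpha^2e^{-4k/r}.$$

Finally, $\|M\|\le13r$. By (5.2), the normalized gap is at least $\frac14\|w^k\|^2\ge\frac{\alpha^2}{52}e^{-4k/r}$.

(iii) For the upper bound, take $r=k/(1800\log k)$ in (i). For large $k$, we have $\kappa=12r\le k$ and $e^{-k/(50\kappa)}=k^{-3}$, which gives the claim. For the lower bound, we distinguish two cases. If $r\ge4k/\log k$, the second estimate in (ii) gives $g(k,r)\ge\alpha^2/(52k)$. Otherwise, the first estimate gives $g(k,r)\ge\alpha^2\log k/(980k^2)$. □

**Remark 5.2.** For fixed $r$, parts (i) and (ii) show that the order $1/k$ observed in [2, Section 6.1] is the exact worst-case order. By (iii), the same algorithm with one Gauss–Seidel sweep and a suitable constant step size comes within a factor $\log k$ of the accelerated rate $1/k^2$. The numerical constants have not been optimized and are not meant as tuning rules.

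## 6 Conclusions

We have shown that, if the preconditioned term is strongly convex, preconditioned ADMM follows the exact method of multipliers for all time. Alternating minimization and inexact linear solves add a transient governed by $\kappa$, and they leave the leading constant of every uniform polynomial residual rate unchanged. This yields last-iterate rates for all step sizes. With a tuned constant step size, it yields an accelerated rate under dual quadratic growth, and the sharp order $(\log k)/k^2$ for total variation denoising.

The $L^1$-TV model, and deblurring with a non-injective blur, are not covered. Remark 3.7 shows that the comparison can fail without strong convexity. It remains open which weaker conditions on the pair $(F,G)$ preserve it.

## References

[1] Fortin, M., Glowinski, R. (eds.): Augmented Lagrangian Methods: Applications to the Numerical Solution of Boundary-Value Problems. North-Holland, Amsterdam (1983)

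[2] Bredies, K., Sun, H.: A proximal-point analysis of the preconditioned alternating direction method of multipliers. SFB-Report No. 2015-006, University of Graz (2016)

[3] Rockafellar, R. T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1(2), 97–116 (1976)

[4] Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. 29(2), 403–419 (1991)

[5] Eckstein, J., Bertsekas, D. P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. 55, 293–318 (1992)

[6] He, B., Yuan, X.: On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math. 130(3), 567–577 (2015)

[7] Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer, Cham (2016)

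[8] Eckstein, J., Yao, W.: Understanding the convergence of the alternating direction method of multipliers: Theoretical and computational perspectives. Pac. J. Optim. 11(4), 619–644 (2015)

[9] Bredies, K., Sun, H.: Preconditioned Douglas–Rachford splitting methods for convex-concave saddle-point problems. SIAM J. Numer. Anal. 53(1), 421–444 (2015)

[10] Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 120–145 (2011)

[11] Davis, D., Yin, W.: Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. Math. Oper. Res. 42(3), 783–805 (2017)

[12] Liu, K., Hu, J.: Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305 (2026)

[13] Liu, Y., Xu, Y., Yin, W.: Acceleration of primal-dual methods by preconditioning and simple subproblem procedures. arXiv:1811.08937 (2018)

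[14] Sun, D., Yuan, Y., Zhang, G., Zhao, X.: Accelerating preconditioned ADMM via degenerate proximal point mappings. SIAM J. Optim. 35(2), 1165–1193 (2025)

[15] Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)

[16] Bredies, K., Sun, H.: Accelerated Douglas–Rachford methods for the solution of convex-concave saddle-point problems. arXiv:1604.06282 (2016)

[17] Necoara, I., Nesterov, Y., Glineur, F.: Linear convergence of first order methods for non-strongly convex optimization. Math. Program. 175, 69–107 (2019)

[18] Fercoq, O.: Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041 (2022)

[19] Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control 62(2), 532–544 (2017)

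[20] Chill, R., Haraux, A.: An optimal estimate for the difference of solutions of two abstract evolution equations. J. Differential Equations 193(2), 385–395 (2003)

[21] Yan, M., Yin, W.: Self equivalence of the alternating direction method of multipliers. arXiv:1407.7400 (2014)

[22] Rudin, L., Osher, S., Fatemi, E.: Nonlinear total variation based noise removal algorithms. Physica D 60, 259–268 (1992)
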